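\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Shallow Network Approximation\\ for Elliptic PDEs with Barron Coefficients}
\author{Claude}
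\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Huang proved that solutions of elliptic Dirichlet and Neumann problems with Barron data on the $d$-dimensional unit cube can be approximated to accuracy $\varepsilon$ in $H^1$ by two-layer networks with width and parameters at most $d^{C|\log\varepsilon|}$. We give a short proof. After reflection to a torus, the Barron norm and the $H^1$ norm are the $\ell^1$ and $\ell^2$ norms of the Fourier coefficients for the same weight. Interpolation places the solution in the corresponding $\ell^q$ space, with $2-q\gtrsim1/\log d$. Its largest Fourier modes then form the cosine network, and their piecewise linear interpolants form the ReLU network.
\end{abstract}
\tableofcontents

\section{Introduction}
Grid-based methods for partial differential equations (PDEs) in $d$ variables use a number of unknowns that is exponential in $d$. Two-layer neural networks can escape this \emph{curse of dimensionality}. Barron~\cite{Bar93} showed that $k$ neurons approximate a function at the rate $k^{-1/2}$, in every dimension, if a weighted $L^1$ norm of its Fourier transform is finite.

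For an elliptic equation with variable leading coefficients, it is hard to bound this norm for the solution. Chen, Lu and Lu~\cite{CLL21}, following~\cite{MLR21}, instead run a preconditioned gradient descent, track the Barron norms of its iterates, and sample a network from the last one. This is also the method of~\cite{MLLR23}, and of Chen and Huang~\cite{CH25}, who treat both Dirichlet and Neumann conditions on the cube. We work with the solution itself, starting from the following observation.
\begin{quote}
\emph{The Barron norm $\sum_w(1+|w|^2)|\widehat v(w)|$ and the Sobolev norm $\bigl(\sum_w(1+|w|^2)|\widehat v(w)|^2\bigr)^{1/2}$ are the $L^1$ and $L^2$ norms of one measure. An operator that is bounded in the first and a strict contraction in the second is therefore a strict contraction in $L^q$ for some $q<2$.}
\end{quote}

\subsection{Contributions}\label{sec:contrib}
Let $\Omega=(0,1)^d$ with $d\ge2$, let $\nu$ be its outer normal, and write $\CL u=-\nabla\cdot(A\nabla u)+cu$. We treat two problems together.
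\begin{itemize}
\item \textbf{The Dirichlet Problem:}
\begin{equation}\label{eq:D}
\CL u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.
\end{equation}
\item \textbf{The Neumann Problem:}
\begin{equation}\label{eq:N}
\CL u=f\ \text{ in }\Omega,\qquad A\nabla u\cdot\nu=0\ \text{ on }\partial\Omega.
\end{equation}
\end{itemize}
Our contribution is a new proof of both main theorems of~\cite{CH25}, under the same hypotheses. They are restated precisely as Theorems~\ref{thm:cos} and~\ref{thm:relu}.

\begin{theorem}[Chen--Huang, Informal Version]
If $\CL$ is uniformly elliptic and $A,c,f$ have bounded Barron norms, then the solution of either problem lies within $\varepsilon$, in $H^1(\Omega)$, of a two-layer cosine network and of a two-layer ReLU network with width and parameters at most $d^{C|\log\varepsilon|}$.
\end{theorem}

The proof has three steps.
\begin{enumerate}[Step 1.]
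\item Reflection in the faces of the cube turns either problem into a periodic one (Lemma~\ref{lem:reflect}).
\item We compute $\CL$ on a single plane wave and apply the observation above. The Fourier coefficients of the solution turn out to be $q$-summable, with a norm bounded independently of $d$ (Theorem~\ref{thm:lq}).
\item We discard the small coefficients. What remains is the cosine network. Replacing each cosine by a piecewise linear function gives the ReLU network.
\end{enumerate}
Beyond basic facts on Fourier series and weak solutions, the only result we use is the Riesz--Thorin theorem.

\begin{example}\label{ex}
Consider~\eqref{eq:N} with $c=1$, $f=\cos\pi x_1$, and the diagonal matrix $A_{jj}=2+\cos\pi x_{j+1}$, indices taken modulo $d$. The proof shows that the solution is within $\varepsilon$ of the sum of its largest Fourier modes, of which at most $(10/\varepsilon)^{4+12\log(3d)}$ are needed. Since $A$ is diagonal, Remark~\ref{rem:rows} improves this to $(10/\varepsilon)^{19}$ in every dimension.
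\end{example}

\subsection{Related Work}
The closest work is~\cite{CH25}, and we know of no other proof of its theorems. Our operator $K$ in Step~2 is the linear part of the descent map of~\cite{CLL21,CH25}. The idea of estimating it in both a Sobolev norm and a Barron norm also comes from those papers.

Combining a contraction in $L^2$ with the Riesz--Thorin theorem is the classical device behind the higher integrability theorems of Bojarski~\cite{Boj57} and Meyers~\cite{Mey63}. We apply it to Fourier coefficients rather than to gradients. Passing from $q$-summability to sparse approximation is Stechkin's argument, which is standard for parametric PDEs~\cite{CD15}. Piecewise linear interpolation of cosines is used to build ReLU networks in~\cite{LLW21,CH25}. Odd and even reflections are classical, and appear in~\cite{CH25} in the proof that the trigonometric systems are complete.

Barron regularity of the solution itself, which corresponds to $q=1$, is proved in~\cite{LLW21} for Poisson and Schr\"odinger equations. It is proved for small perturbations of a constant leading coefficient in~\cite{CHYZ26} on $\R^d$ and in~\cite{CLT26} in a periodic setting. No smallness is assumed here. Gross and Iwen~\cite{GI23} study Fourier compressibility for periodic diffusion equations by a different method. For Fourier--Lebesgue spaces in network approximation see~\cite{AD23}, and for interpolation between Barron spaces of different orders see~\cite{LM25}.

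\subsection{Organization}
The hypotheses and theorems are in Section~\ref{sec:results}, and the whole proof is in Section~\ref{sec:proof}. Appendix~\ref{app}, which that proof does not use, recovers the particular constants recorded in the remarks of~\cite{CH25}.

\section{Barron Spaces and Main Results}\label{sec:results}
The data $A,c,f$ are real. Let $V=H^1_0(\Omega)$ for the Dirichlet problem and $V=H^1(\Omega)$ for the Neumann problem, in both cases with $\|v\|_{H^1(\Omega)}^2=\int_\Omega(|\nabla v|^2+v^2)$.

\begin{assumption}[Ellipticity]\label{A1}
The matrix $A(x)$ is symmetric. There are constants $0<\lambda\le\Lambda$ such that $c(x)$ and all eigenvalues of $A(x)$ belong to $[\lambda,\Lambda]$ for every $x\in\Omega$.
\end{assumption}

For $f\in L^2(\Omega)$, the Lax--Milgram theorem gives a unique weak solution $u^*\in V$, characterized by
\begin{equation}\label{eq:weak}
\int_\Omega(A\nabla u^*\cdot\nabla\varphi+cu^*\varphi)=\int_\Omega f\varphi\qquad\text{for all }\varphi\in V.
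\end{equation}

\subsection{Barron Spaces on the Unit Hypercube}
Write $e_w(x)=e^{\ii w^\top x}$ for $w\in\pi\Z^d$. For $J\subseteq\{1,\dots,d\}$ put
\[
\phi^J_w(x)=\prod_{j\in J}\sin(w_jx_j)\prod_{j\notin J}\cos(w_jx_j),
\]
where now $w\in\pi\Z^d$ has $w_j\ge0$ for all $j$ and $w_j>0$ for $j\in J$. For fixed $J$, these functions are orthogonal in $L^2(\Omega)$.

\begin{definition}[Barron Norms~\cite{CH25}]
For $r\ge0$, the space $\CB^r_J(\Omega)$ consists of the functions $h=\sum_w h_w\phi_w^J$ for which
\[
\|h\|_{\CB^r_J(\Omega)}\coloneqq\sum_w|h_w|(1+|w|^r)<\infty\qquad(0^0=1).
\]
The norm $\|h\|_{\CB_e^2(\Omega)}$ is the infimum of $\sum_w|h_w|(1+|w|^2)$ over all expansions $h=\sum_{w\in\pi\Z^d}h_we_w$ in $L^2(\Omega)$.
\end{definition}

The cosine, sine and mixed spaces of~\cite{CH25} are the cases $J=\emptyset$, $J=\{1,\dots,d\}$ and $J=\{i,j\}$.

\subsection{Main Approximation Results}
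\begin{assumption}[Barron Data]\label{A2}
\hfill
\begin{enumerate}[(1)]
\item $A_{ii}\in\CB^1_\emptyset(\Omega)$, and $A_{ij}\in\CB^1_{\{i,j\}}(\Omega)$ for $i\neq j$. The largest of these norms is $\ell_A$.
\item $c\in\CB^2_\emptyset(\Omega)$, with norm $\ell_c$.
\item $f\in\CB^0_{\{1,\dots,d\}}(\Omega)$ for~\eqref{eq:D} and $f\in\CB^0_\emptyset(\Omega)$ for~\eqref{eq:N}, with norm $\ell_f$.
\end{enumerate}
\end{assumption}

Given $0<\varepsilon<1/2$, set
\begin{equation}\label{eq:const}
\begin{gathered}
\kappa=\frac\Lambda\lambda,\qquad p=1+\frac{d\ell_A+\ell_c}{\Lambda},\qquad s=4(1+\kappa\log p),\\
U=1+\frac{2\ell_f}{\lambda},\qquad n=\Bigl(\frac{2U}{\varepsilon}\Bigr)^s,\qquad M=nU.
\end{gathered}
\end{equation}

\begin{theorem}[Cosine Networks]\label{thm:cos}
Under Assumptions~\ref{A1} and~\ref{A2}, let $u^*$ solve~\eqref{eq:D} or~\eqref{eq:N}, and let $0<\varepsilon<1/2$. There is a network
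\[
N_k(x)=\frac1k\sum_{i=1}^ka_i\cos(w_i^\top x+b_i),\qquad 1\le k\le n,
\]
such that $\|N_k-u^*\|_{H^1(\Omega)}\le\varepsilon/2$ and
\begin{equation}\label{eq:cospar}
|a_i|\le M,\qquad w_i\in\pi\Z^d,\qquad \|N_k\|_{\CB^2_e(\Omega)}\le\frac1k\sum_{i=1}^k|a_i|(1+|w_i|^2)\le M.
\end{equation}
In addition, $|w_i|^2\le n$, and $N_k$ satisfies the boundary condition exactly.
\end{theorem}

\begin{theorem}[ReLU Networks]\label{thm:relu}
Under the same hypotheses, there is a network
\[
R_k(x)=\gamma+\sum_{i=1}^ka_i\ReLU(w_i^\top x+b_i),\qquad k\le 9\sqrt d\,nM/\varepsilon,
\]
such that $\|R_k-u^*\|_{H^1(\Omega)}\le\varepsilon$ and
\begin{equation}\label{eq:relupar}
|\gamma|\le M,\qquad\sum_{i=1}^k|a_i|\le4\sqrt d\,M,\qquad|w_i|=1,\qquad|b_i|\le\sqrt d.
\end{equation}
\end{theorem}

\begin{remark}[Size of the Bounds]
Since $d\ge2$ and $\varepsilon<1/2$, we have $s\le C'\log d$ and $\log(2U/\varepsilon)\le C'|\log\varepsilon|$, where $C'$ depends only on $\lambda,\Lambda,\ell_A,\ell_c,\ell_f$. Thus $n\le d^{C|\log\varepsilon|}$ with $C=(C')^2$. Since $s\ge4$ and $2U/\varepsilon\ge4$, we also have $9U/\varepsilon\le n$, so
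\[
M\le n^2\le d^{2C|\log\varepsilon|},\qquad 9\sqrt d\,nM/\varepsilon\le\sqrt d\,n^3\le d^{(3C+1)|\log\varepsilon|}.
\]
The two theorems therefore contain~\cite[Theorems~2.7 and~2.9]{CH25}.
\end{remark}

Our argument differs from that of~\cite{CH25} in three ways.
\begin{enumerate}[(1)]
\item The product calculus for sine, cosine and mixed expansions~\cite[Proposition~3.7, Lemmas~3.8 and~3.9]{CH25} is replaced by the single estimate~\eqref{eq:wave}.
\item No approximation theorem for Barron functions is needed. The random sampling and convex hull arguments~\cite[Theorems~3.10 and~3.11, Appendix~A.3]{CH25} drop out.
\item The cosine network is a partial Fourier sum of the solution, so there is no approximate solution to construct first. The last sentence of Theorem~\ref{thm:cos} is a by-product.
\end{enumerate}

\section{Proof of the Main Results}\label{sec:proof}
Let $\T=\R^d/2\Z^d$, with Lebesgue measure normalized to mass one. For $w\in\pi\Z^d$, write $\widehat v(w)=\int_\T v\,\overline{e_w}$ and $\mu(w)=1+|w|^2$. For $1\le q\le2$, let $X_q$ be the space of complex functions $v\in L^2(\T)$ with
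\[
\|v\|_q\coloneqq\Bigl(\sum_{w\in\pi\Z^d}\mu(w)\,|\widehat v(w)|^q\Bigr)^{1/q}<\infty .
\]
Since $\mu\ge1$, we have $|\widehat v(w)|\le\|v\|_q$, and hence $\|v\|_2\le\|v\|_q\le\|v\|_1$. Taking Fourier coefficients identifies $X_q$ with $L^q(\pi\Z^d,\mu)$. By Parseval's identity, $X_2=H^1(\T)$ with the same norm.

\subsection{Step 1: Reflection to the Torus}
The series defining $A$, $c$ and $f$ converge uniformly on $\R^d$, as do the once differentiated series for $A$. They extend the data continuously to $\T$, with $A\in C^1(\T)$. Let $Q$ range over the matrices $\diag(\pm1,\dots,\pm1)$. Put $\chi(Q)=\det Q$ in the Dirichlet case and $\chi(Q)=1$ in the Neumann case. The parities in Assumption~\ref{A2} say that
\begin{equation}\label{eq:parity}
A(Qx)=QA(x)Q,\qquad c(Qx)=c(x),\qquad f(Qx)=\chi(Q)f(x).
\end{equation}
So Assumption~\ref{A1} holds on all of $\T$, and $\CL$ commutes with $v\mapsto v\circ Q$. By Lax--Milgram, $\CL u=f$ has a unique weak solution $u\in H^1(\T)$. Define
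\[
\widetilde V=\{v\in H^1(\T): v\text{ is real and }v\circ Q=\chi(Q)v\text{ for all }Q\}.
\]

\begin{lemma}\label{lem:reflect}
Restriction to $\Omega$ is an isometry of $\widetilde V$ onto $V$. Moreover, $u\in\widetilde V$ and $u|_\Omega=u^*$.
\end{lemma}
\begin{proof}
The $2^d$ cubes $Q\Omega$ tile $\T$. A function that is $H^1$ on each of them lies in $H^1(\T)$ exactly when its traces agree on common faces. For the even extension of $\varphi\in H^1(\Omega)$ they always agree, and for the odd extension they agree exactly when $\varphi$ has zero trace. Thus restriction is a bijection $\widetilde V\to V$.

For $v,\varphi\in\widetilde V$, the functions $|\nabla v|^2+v^2$ and $A\nabla v\cdot\nabla\varphi+cv\varphi-f\varphi$ are invariant under every $Q$, by~\eqref{eq:parity}. Their means over $\T$ therefore equal their integrals over $\Omega$. For the first function, this is the isometry. Next, $\overline u$ and $\chi(Q)\,u\circ Q$ solve the same periodic equation as $u$, so $u\in\widetilde V$ by uniqueness. The second function, with $v=u$, now shows that $u|_\Omega$ satisfies~\eqref{eq:weak}.
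\end{proof}

\subsection{Step 2: Summability of the Fourier Coefficients}
For $0<\alpha\le1/\Lambda$, write the periodic equation as
\begin{equation}\label{eq:fixed}
u=g+Ku,\qquad K=I-\alpha(I-\Delta)^{-1}\CL,\qquad g=\alpha(I-\Delta)^{-1}f.
\end{equation}
Here $(I-\Delta)^{-1}$ divides the Fourier coefficient at $w$ by $\mu(w)$.

\begin{lemma}\label{lem:ends}
We have
\[
\|K\|_{X_2\to X_2}\le1-\alpha\lambda,\qquad\|K\|_{X_1\to X_1}\le1+\alpha(d\ell_A+\ell_c),\qquad\|g\|_1\le\alpha\ell_f/2.
\]
\end{lemma}
\begin{proof}
For $v,\varphi\in X_2$,
\[
(Kv,\varphi)_{H^1(\T)}=\int_\T\bigl((I-\alpha A)\nabla v\cdot\nabla\overline\varphi+(1-\alpha c)v\overline\varphi\bigr).
\]
The eigenvalues of $I-\alpha A$ and the values of $1-\alpha c$ lie in $[0,1-\alpha\lambda]$, so Cauchy--Schwarz gives the first bound.

Write $[h]=\sum_w|\widehat h(w)|$, so that $\|(I-\Delta)^{-1}h\|_1=[h]$ and $[he_w]=[h]$. By Euler's formula, $\phi^J_w$ is an average of unimodular multiples of the waves $e_{Qw}$. Hence
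\[
[A_{ij}]+[\partial_iA_{ij}]\le\ell_A,\qquad[c]\le\ell_c,\qquad[f]\le\ell_f/2,
\]
and the bound on $g$ follows. On a plane wave,
\[
\CL e_w=\Bigl(c+\sum_{i,j}(w_iw_jA_{ij}-\ii\,w_j\partial_iA_{ij})\Bigr)e_w .
\]
Both $|w_iw_j|$ and $|w_j|$ are at most $(w_i^2+w_j^2)/2$, the latter because $w_j=0$ or $|w_j|\ge\pi$. Therefore
\begin{equation}\label{eq:wave}
[\CL e_w]\le\ell_c+\ell_A\sum_{i,j}\frac{w_i^2+w_j^2}2=\ell_c+d\ell_A|w|^2 .
\end{equation}
It follows that $\|Ke_w\|_1\le\bigl(1+\alpha(d\ell_A+\ell_c)\bigr)\mu(w)$. For $v\in X_1$, the series $Kv=\sum_w\widehat v(w)Ke_w$, valid in $X_2$, thus converges absolutely in $X_1$. The triangle inequality gives the second bound.
\end{proof}

We use the Riesz--Thorin theorem~\cite[Theorem~6.27]{Fol99} in the following form. If a linear operator has norm at most $B_1$ on complex $L^1(\mu)$ and at most $B_2$ on complex $L^2(\mu)$, then for $0<\theta<1$ it has norm at most $B_1^\theta B_2^{1-\theta}$ on $L^q(\mu)$, where $2/q=1+\theta$.

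\begin{theorem}\label{thm:lq}
With $s$ and $U$ as in~\eqref{eq:const}, define $q\in(1,2)$ by $2/q=1+2/s$. Then $\|u\|_q\le U$.
\end{theorem}
\begin{proof}
Take $\alpha=1/\Lambda$. By Lemma~\ref{lem:ends}, we may apply Riesz--Thorin with $B_1=p$, $B_2=e^{-1/\kappa}$ and $\theta=2/s$. This gives
\[
\|K\|_{X_q\to X_q}\le\exp\Bigl(\frac{\theta(1+\kappa\log p)-1}{\kappa}\Bigr)=e^{-1/(2\kappa)}.
\]
So the Neumann series $u=\sum_{t\ge0}K^tg$, valid in $X_2$ by~\eqref{eq:fixed}, converges absolutely in $X_q$. Using $(1-e^{-y})^{-1}\le1+1/y$ for $y>0$, we obtain
\[
\|u\|_q\le(1+2\kappa)\|g\|_1\le\frac{3\kappa\ell_f}{2\Lambda}\le U.\qedhere
\]
\end{proof}

\subsection{Step 3: Construction of the Networks}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cos}}]
Keep the Fourier coefficients larger than $\delta=Un^{-1/q}$:
\[
S=\{w:|\widehat u(w)|>\delta\},\qquad N=\sum_{w\in S}\widehat u(w)e_w .
\]
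Theorem~\ref{thm:lq} bounds both the size of $S$ and the error:
\begin{gather}
\sum_{w\in S}\mu(w)\le\delta^{-q}U^q=n,\label{eq:count}\\
\|u-N\|_2^2=\sum_{w\notin S}\mu(w)|\widehat u(w)|^2\le\delta^{2-q}U^q=U^2n^{-2/s}=\varepsilon^2/4 .\notag
\end{gather}
Since $u\in\widetilde V$, we have $\widehat u(Qw)=\chi(Q)\widehat u(w)$ and $\widehat u(-w)=\overline{\widehat u(w)}$. Thus $S$ is invariant under every $Q$, and $N\in\widetilde V$. Lemma~\ref{lem:reflect} gives $\|u^*-N\|_{H^1(\Omega)}\le\varepsilon/2$.

If $S$ is empty, take one neuron with all parameters zero. Otherwise let $k=|S|$. As $N$ is real,
\[
N(x)=\frac1k\sum_{w\in S}a_w\cos(w^\top x+b_w),\qquad a_w=k|\widehat u(w)|,\quad b_w=\arg\widehat u(w).
\]
From~\eqref{eq:count} and $|\widehat u(w)|\le U$ we read off, for $w\in S$,
\[
k\le n,\qquad|w|^2\le n,\qquad a_w\le M,\qquad\frac1k\sum_{w\in S}a_w\mu(w)\le M.
\]
The last sum equals $\|N\|_1$, which bounds $\|N\|_{\CB_e^2(\Omega)}$ by definition.

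Finally, a continuous function on $\T$ that is odd in $x_j$ vanishes where $x_j\in\{0,1\}$. This applies to $N$ in the Dirichlet case and, by~\eqref{eq:parity}, to $(A\nabla N)_j$ in the Neumann case. So $N$ satisfies the boundary condition.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:relu}}]
Each term $k^{-1}a\cos(w^\top x+b)$ of the network in Theorem~\ref{thm:cos} has the form $h(\omega^\top x)$, where $\omega$ is a unit vector with $w=|w|\omega$ and $h(z)=k^{-1}a\cos(|w|z+b)$. The functions $h,h',h''$ are bounded by $B=k^{-1}|a|\mu(w)$. By~\eqref{eq:cospar}, the numbers $B$ add up to at most $M$.

Let $m=\lceil8\sqrt d\,M/\varepsilon\rceil$ and $\tau=2\sqrt d/m$, so that $\tau\le\varepsilon/(4M)<1$. Let $\widetilde h$ be the piecewise linear interpolant of $h$ at the points $z_j=-\sqrt d+j\tau$, $0\le j\le m$. Its slope on $(z_j,z_{j+1})$ is $h'(\xi_j)$ for some $\xi_j$ in that interval. Hence, on $[-\sqrt d,\sqrt d]$,
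\[
\widetilde h(z)=h(z_0)+h'(\xi_0)\ReLU(z-z_0)+\sum_{j=1}^{m-1}\bigl(h'(\xi_j)-h'(\xi_{j-1})\bigr)\ReLU(z-z_j).
\]
Here $|h(z_0)|\le B$, and the absolute values of the $m$ ReLU coefficients add up to at most $(1+2\sqrt d)B\le4\sqrt d\,B$. Away from the nodes $|h'-\widetilde h'|\le\tau B$, and so $|h-\widetilde h|\le\tau^2B$. Since $\Omega$ has volume one and $|\omega^\top x|\le\sqrt d$ there,
\[
\|h(\omega^\top x)-\widetilde h(\omega^\top x)\|_{H^1(\Omega)}\le2\tau B .
\]
Summing over the terms gives a ReLU network of width at most $nm\le9\sqrt d\,nM/\varepsilon$ that satisfies~\eqref{eq:relupar}. It is within $2\tau M\le\varepsilon/2$ of the cosine network, and hence within $\varepsilon$ of $u^*$.
\end{proof}

\begin{remark}\label{rem:rows}
If we keep the individual Barron norms $\|A_{ij}\|$ in~\eqref{eq:wave} and use $A_{ij}=A_{ji}$, then $d\ell_A$ is replaced by $\max_i\sum_j\|A_{ij}\|$, there and in the definition of $p$. When these row sums are bounded, as for diagonal $A$, the quantities $n$ and $M$ do not depend on $d$.
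\end{remark}

\section{Conclusion and Future Directions}
Both approximation theorems of~\cite{CH25} follow from one estimate on the solution, $\|u\|_q\le U$. In this estimate the dimension enters only through the exponent, $2-q=4/(s+2)\gtrsim1/\log d$. This accounts for the form of the bound $d^{C|\log\varepsilon|}=\varepsilon^{-C\log d}$.

We do not know whether the factor $\log d$ is necessary for full matrices $A$. Also, Step~1 uses both the geometry of the cube and the parities in Assumption~\ref{A2}. Other domains, or data without these parities, would need a substitute for it.

\appendix
\section{The Explicit Constants of Chen and Huang}\label{app}
Remarks~2.8 and~2.10 of~\cite{CH25} give particular values for the width and for $M$, which for some data are smaller than those in~\eqref{eq:const}. These values also follow quickly from Lemmas~\ref{lem:reflect} and~\ref{lem:ends}. To obtain them we follow~\cite{CH25} in stopping after finitely many steps and using Maurey's sampling argument~\cite{Pis81,Bar93}. For ReLU neurons we use Taylor's formula, in the spirit of~\cite{KB18}.

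Let $F$ be the supremum of $\int_\Omega f\varphi$ over $\varphi\in V$ with $\|\nabla\varphi\|_{L^2(\Omega)}\le1$ in the Dirichlet case, and with $\|\varphi\|_{H^1(\Omega)}\le1$ in the Neumann case. The constants in question are
\begin{gather*}
\alpha_*=\frac{\lambda}{\Lambda^2},\qquad\beta_*=\sqrt{1-\alpha_*\lambda},\qquad p_*=1+\alpha_*\Bigl(\frac{1+\pi}{\pi}d^2\ell_A+\ell_c\Bigr),\\
T=\Bigl\lceil\frac{\log_+(2F/(\varepsilon\lambda))}{|\log\beta_*|}\Bigr\rceil,\qquad M_*=\frac{\alpha_*\ell_f}{2}\cdot\frac{p_*^T-1}{p_*-1},
\end{gather*}
with $T=1$ if $\beta_*=0$.

\begin{proposition}
Under Assumptions~\ref{A1} and~\ref{A2}, there are a cosine network and a ReLU network within $\varepsilon$ of $u^*$ in $H^1(\Omega)$ that satisfy~\eqref{eq:cospar} and~\eqref{eq:relupar}, respectively, with $M_*$ in place of $M$. Their widths are
\[
\lfloor4M_*^2\varepsilon^{-2}\rfloor+1\qquad\text{and}\qquad\lfloor4(64d^2+48d+4)M_*^2\varepsilon^{-2}\rfloor+1 .
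\]
\end{proposition}
\begin{proof}
Take $\alpha=\alpha_*$ and $v=\sum_{0\le t<T}K^tg=u-K^Tu$. The operator $K$ commutes with conjugation and with the reflections, so $v\in\widetilde V$. Testing~\eqref{eq:weak} with $u^*$ gives $\|u\|_2\le F/\lambda$. Lemmas~\ref{lem:reflect} and~\ref{lem:ends} then give
\[
\|u^*-v\|_{H^1(\Omega)}\le\beta_*^{2T}F/\lambda\le\varepsilon/2,\qquad Z\coloneqq\|v\|_1\le M_* .
\]
If $Z=0$, take the zero networks. Otherwise we find a random neuron $Y$ with mean $v$ and $\|Y\|_{H^1(\Omega)}\le L$. By independence, the average of $k$ independent copies of $Y$ has mean square distance at most $L^2/k$ from $v$ in $H^1(\Omega)$. So some realization is within $\varepsilon/2$ of $v$ once $k>4L^2\varepsilon^{-2}$.

\medskip\noindent\textbf{Cosine neurons.}
Draw $w$ with probability $\mu(w)|\widehat v(w)|/Z$, and let
\[
Y(x)=\frac{Z}{\mu(w)}\cos\bigl(w^\top x+\arg\widehat v(w)\bigr).
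\]
Its mean is $v$, and we may take $L=Z$. Every realization of the average satisfies~\eqref{eq:cospar} with $Z$ in place of $M$. The bound on the $\CB^2_e$ norm holds because a cosine is the mean of two exponentials.

\medskip\noindent\textbf{ReLU neurons.}
Write $Y(x)=h(\omega^\top x)$ with $|\omega|=1$ and $|h|,|h'|,|h''|\le Z$, and put $\rho=\sqrt d$. For $|z|\le\rho$, Taylor's formula reads
\[
h(z)=h(-\rho)+h'(-\rho)\ReLU(z+\rho)+\int_{-\rho}^{\rho}h''(t)\ReLU(z-t)\,\mathrm dt .
\]
With probability $1/2$, take $t=-\rho$ and $a=2h'(-\rho)$. Otherwise take $t$ uniform on $[-\rho,\rho]$ and $a=4\rho h''(t)$. Then $Y'(x)=h(-\rho)+a\ReLU(\omega^\top x-t)$ has conditional mean $Y$, and hence mean $v$. Since $|a|\le4\rho Z$,
\[
\|Y'\|_{H^1(\Omega)}^2\le(1+8d)^2Z^2+16dZ^2\le(64d^2+48d+4)Z^2 .
\]
Every average of copies of $Y'$ satisfies~\eqref{eq:relupar} with $Z$ in place of $M$.
\end{proof}

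\addcontentsline{toc}{section}{References}
\begin{thebibliography}{MLLR23}
\small
\bibitem[AD23]{AD23} A.~Abdeljawad and T.~Dittrich. Space-time approximation with shallow neural networks in Fourier Lebesgue spaces. arXiv:2312.08461, 2023.

\bibitem[Bar93]{Bar93} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39(3):930--945, 1993.

\bibitem[Boj57]{Boj57} B.~Bojarski. Generalized solutions of a system of differential equations of first order and of elliptic type with discontinuous coefficients. \emph{Mat. Sb.}, 43(85):451--503, 1957.

\bibitem[CD15]{CD15} A.~Cohen and R.~DeVore. Approximation of high-dimensional parametric PDEs. \emph{Acta Numer.}, 24:1--159, 2015.

\bibitem[CH25]{CH25} Z.~Chen and L.~Huang. Barron space representations for elliptic PDEs with homogeneous boundary conditions. arXiv:2508.07559, 2025.

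\bibitem[CHYZ26]{CHYZ26} Z.~Chen, L.~Huang, M.~Yang, and S.~Zhou. Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381, 2026.

\bibitem[CLL21]{CLL21} Z.~Chen, J.~Lu, and Y.~Lu. On the representation of solutions to elliptic PDEs in Barron spaces. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[CLT26]{CLT26} M.~Choulli, S.~Lu, and H.~Takase. Spectral Barron spaces of periodic functions. arXiv:2610.06169, 2026.

\bibitem[Fol99]{Fol99} G.~B. Folland. \emph{Real Analysis: Modern Techniques and Their Applications}. Wiley, second edition, 1999.

\bibitem[GI23]{GI23} C.~Gross and M.~Iwen. Sparse spectral methods for solving high-dimensional and multiscale elliptic PDEs. arXiv:2302.00752, 2023.

\bibitem[KB18]{KB18} J.~M. Klusowski and A.~R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. \emph{IEEE Trans. Inform. Theory}, 64(12):7649--7656, 2018.

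\bibitem[LLW21]{LLW21} J.~Lu, Y.~Lu, and M.~Wang. A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic partial differential equations. In \emph{Conference on Learning Theory}, 2021.

\bibitem[LM25]{LM25} S.~Lu and P.~Math\'e. Interpolation and inverse problems in spectral Barron spaces. arXiv:2502.03819, 2025.

\bibitem[Mey63]{Mey63} N.~G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa (3)}, 17(3):189--206, 1963.

\bibitem[MLLR23]{MLLR23} T.~Marwah, Z.~C. Lipton, J.~Lu, and A.~Risteski. Neural network approximations of PDEs beyond linearity: a representational perspective. In \emph{International Conference on Machine Learning}, 2023.

\bibitem[MLR21]{MLR21} T.~Marwah, Z.~C. Lipton, and A.~Risteski. Parametric complexity bounds for approximating PDEs with neural networks. In \emph{Advances in Neural Information Processing Systems}, 2021.

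\bibitem[Pis81]{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. In \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~V. \'Ecole Polytechnique, 1981.
\end{thebibliography}
\end{document}
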